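# The Minimax Risk of Partial Correlation Estimation for Every Class of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial correlation networks often have hubs, sectors or tree structure, but their error bounds are usually stated in terms of the number of edges or the largest degree. We determine the minimax Frobenius rate for an arbitrary class of graphs, given $n\gtrsim\log p$ Gaussian observations with a well-conditioned partial correlation matrix. The rate is a description length: an edge or a bit costs $1/n$, and a hub of any degree can be left undescribed at unit cost. The lower bound converts the risk over a class into a short description of its graphs. The same argument yields exact constants. For a prescribed out-degree sequence, the risk is to first order $4/n$ times the entropy of the sequence, and a convex program attains it without knowing the degrees.

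*Keywords:* Gaussian graphical models, minimax lower bounds, structured sparsity, hubs.

## 1 Introduction

A partial correlation network joins two variables when they remain correlated after adjustment for all the others. Erickson and Rydén (2025) proved that a network with $p$ nodes and $s$ edges can be estimated from $n$ observations with squared Frobenius error $O(s\log(p)/n)$. Their theorem requires $p<n$ and degrees of order at most $\sqrt{n/\log p}$. Their experiments involve paths, a hub adjacent to a fifth of the nodes, and stocks grouped in sectors, and they attribute their success on hubs to node-specific penalties. A bound that depends only on $s$ cannot distinguish these networks. We therefore ask how the structure of a network determines the best possible error.

**Related work.** Joint regression methods for partial correlations go back to Peng et al. (2009). For precision matrices, Rothman et al. (2008) gave Frobenius bounds in terms of the edge count. Cai et al. (2016) and Ren et al. (2015) found minimax rates under row sparsity. Penalties designed for hubs were proposed by Liu and Ihler (2011), Defazio and Caetano (2012) and Tan et al. (2014), among others.

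Model selection gives upper bounds of the form "dimension plus logarithm of the number of models" (Barron et al., 1999). Our upper bound on the rate follows that method. Matching lower bounds have generally been found one class at a time, by constructing a packing. Metric entropy characterizes rates implicitly (Yang and Barron, 1999), but leaves that construction to be done.

Exact constants are classical for unstructured sparse vectors (Donoho et al., 1992), and sorted penalties attain them adaptively (Su and Candès, 2016). The closest result we know for arbitrary set systems is that of Barvinok and Samorodnitsky (2007), who estimate the size of a set system from its largest random weight. It concerns counting and gives no risk bound. One step of our lower bound adapts the information-area argument used for all-or-nothing transitions (see Niles-Weed and Zadik, 2020).

**Contributions.**

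- We find the minimax rate for every class of graphs, with no condition on degrees. To our knowledge, no matching lower bound for arbitrary classes was known. The new device is a prior in which the squared strength of each edge is proportional to its code length given the preceding edges.
- We find leading constants. For every class of moderate degree whose entropy dominates its number of parameters, the Kullback–Leibler risk is asymptotic to the entropy divided by $n$. The corresponding Frobenius constant is 4 in the limit of weak dependence.
- We give a polynomial-time estimator that attains the constant 4 simultaneously over out-degree sequences, without weak dependence.

**Notation.** A graph $G$ is a set of pairs from $\{1,\dots,p\}$, where $p\ge2$, and $|G|$ is its number of edges. For a symmetric matrix $A$ and a pair $e=\{j,l\}$ we write $A_e=A_{jl}$. The matrix $A_G$ keeps the entries indexed by $G$ and is zero elsewhere. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. Logarithms are natural, $\mathrm{Ent}$ is Shannon entropy, and $\Lambda=\log(np)$.

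## 2 Classes of partial correlation networks

Let $\Omega=\Sigma^{-1}$ be a precision matrix, and put
$$R=\mathrm{diag}(\Omega)^{-1/2}\,\Omega\,\mathrm{diag}(\Omega)^{-1/2}.$$
The partial correlation matrix is $Q=-R$, and its graph is $\{e:R_e\neq0\}$.

A *class* $\mathcal G$ is any set of graphs with $s(\mathcal G):=\max_{G\in\mathcal G}|G|\ge1$. For $\kappa>1$, let $\mathcal M(\mathcal G,\kappa)$ consist of those $\Omega$ whose graph is a subgraph of a member of $\mathcal G$ and for which $\kappa^{-1}I\preceq R\preceq\kappa I$. The scales of the variables are unrestricted.

A family $\mathcal F$ of graphs is an *$(h,s)$-cover* of $\mathcal G$ if both of the following hold:

- Every member of $\mathcal F$ has at most $s$ edges.
- For every $G\in\mathcal G$ there are $F\in\mathcal F$ and a set $H$ of at most $h$ nodes such that every edge of $G\setminus F$ meets $H$.

The *description cost* of the class is
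$$\mathcal D_n(\mathcal G)=\min\Big\{h+\frac{s+\log|\mathcal F|}{n}:\ \mathcal F\text{ is an }(h,s)\text{-cover of }\mathcal G\Big\}.$$

Our main example is a class of hub networks. A *$k$-orientation* of a graph directs its edges so that all in-degrees are at most $k$. Trees have one with $k=1$, and preferential attachment graphs have one with $k$ equal to the number of edges per new node.

Take integers $0\le a_j\le p-1$ whose sum $|a|$ satisfies $1\le|a|\le kp$. Let $\mathcal H(a,k)$ be the class of graphs having a $k$-orientation in which each node $j$ has out-degree at most $a_j$. In a regulatory network, gene $j$ then has at most $a_j$ targets and at most $k$ regulators. The *degree entropy* is
$$\mathcal E(a)=\sum_j a_j\log(p/a_j),$$
where terms with $a_j=0$ vanish.

## 3 Proposed method

Let $X\in\mathbf R^{n\times p}$ be the data matrix. To *standardize on* a block of rows means to divide each column of $X$ by its root mean square on that block, and then discard the block. Sample covariance matrices are uncentered. Put $K=2\kappa^2$.

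### 3.1 Selection by code length

Fix code lengths $\ell(F)\in[0,\infty]$ with $\sum_Fe^{-\ell(F)}\le1$, not all infinite. Standardize on $\lfloor n/2\rfloor$ rows, and let $S$ be the sample covariance of the rest. Solve
$$\begin{array}{ll}\text{minimize}&\mathrm{Tr}(S\Theta)-\log\det\Theta+C_0(|F|+\ell(F))/n\\ \text{subject to}&K^{-1}I\preceq\Theta\preceq KI,\qquad \Theta_e=0\ \text{ for all pairs }e\notin F,\end{array}\tag{1}$$
over $F$ and $\Theta$, where $C_0$ is a large constant depending on $\kappa$. The estimate $\widehat Q$ is the partial correlation matrix of the solution. The eigenvalue limits are what make a degree condition unnecessary.

### 3.2 The network garrote

For exact constants we shrink a nearly unbiased estimate of $R$. Let $\mathcal X$ be the set of fractional $k$-orientations, that is, arrays $(x_{jl})_{j\ne l}$ with
$$x_{jl}\ge0,\qquad \pi_{\{j,l\}}(x):=x_{jl}+x_{lj}\le1,\qquad \sum_jx_{jl}\le k.$$
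Step 2 below uses the bias correction of Liu (2013). Step 3 is a structured version of the non-negative garrote of Breiman (1995).

> **Algorithm 3.1 (Network garrote).**
>
> **Input:** $X$, $k$, a tolerance $\gamma\in(0,1/10]$, and a convex penalty $\mathrm{pen}$ on $\mathcal X$. Put $m=\lceil\gamma n\rceil$ and $n'=n-2m$.
>
> 1. Standardize on $m$ rows. On the next $m$ rows, regress each variable $j$ on the others by the lasso, with penalty level a large constant times $\sqrt{\Lambda/m}$. Let column $j$ of $B$ contain the negated coefficients, with $B_{jj}=1$.
> 2. Let $S$ be the sample covariance of the last $n'$ rows. Put $\widehat\Gamma=B^\top SB$ and
> $$Y_{jl}=\frac{B_{lj}\widehat\Gamma_{ll}+B_{jl}\widehat\Gamma_{jj}-\widehat\Gamma_{jl}}{(\widehat\Gamma_{jj}\widehat\Gamma_{ll})^{1/2}}.$$
> 3. Let $\hat x$ minimize $\frac12\sum_e(1-\pi_e(x))^2Y_e^2+\mathrm{pen}(x)$ over $\mathcal X$.
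> 4. Return $\widehat Q_{jj}=-1$ and $\widehat Q_e=-\pi_e(\hat x)Y_e$, clipped to $[-1,1]$.

**Choice of penalty.** We use two penalties. For the *class penalty*, fix a $k$-orientation of each member of $\mathcal G$. The penalty is zero on the convex hull of these orientations and infinite elsewhere. The *sorted penalty* is
$$\mathrm{pen}(x)=\sum_{j=1}^p\sum_{i=1}^{p-1}\lambda_i\,x_{j(i)},\qquad \lambda_i=\frac{2(1+\gamma)^4\log(p/i)+C_2}{n'},\tag{2}$$
where $x_{j(1)}\ge x_{j(2)}\ge\cdots$ are the entries of row $j$, and $C_2$ is a large constant depending on $\gamma$ and $\kappa$.

Row-wise sorted penalties appear in Defazio and Caetano (2012). In (2), each node's penalty per edge falls as it acquires neighbors, and the orientation allows an edge to be charged to its cheaper endpoint alone.

**Computational complexity.** Problem (1) and the class penalty may require exponential time. With the sorted penalty, step 3 is a convex quadratic program of polynomial size. If positive semi-definiteness is wanted, projecting $-\widehat Q$ onto the correlation matrices cannot increase the error.

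## 4 Theoretical results

The following assumption is in force throughout.

**Assumption 4.1.** The rows of $X$ are independent $\mathcal N(0,\Omega^{-1})$ vectors, with $\Omega\in\mathcal M(\mathcal G,\kappa)$.

The minimax risk is
$$\mathcal R_n(\mathcal G)=\inf_{\widehat Q}\ \sup_{\Omega\in\mathcal M(\mathcal G,\kappa)}\mathbb E\|\widehat Q-Q\|_{\rm F}^2 .$$

**Theorem 4.1.** *There are $c,C>0$, depending only on $\kappa$, such that for every class $\mathcal G$ and every $n\ge C\log p$,*
$$c\,\mathcal D_n(\mathcal G)\le\mathcal R_n(\mathcal G)\le C\,\mathcal D_n(\mathcal G).$$
*Moreover, for every graph $F$ and node set $H$ such that all true edges outside $F$ meet $H$, the estimator (1) satisfies*
$$\mathbb E\|\widehat Q-Q\|_{\rm F}^2\le C\Big(|H|+\frac{|F|+\ell(F)+1}{n}\Big).\tag{3}$$

The constants are uniform over classes. Taking $H=\emptyset$ and $\ell(F)\asymp1+|F|\log p$ recovers, for Gaussian data, the rate of Erickson and Rydén, with no degree condition and with $p$ up to $e^{cn}$. The description cost is often easy to evaluate.

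**Corollary 4.2.** *Let $n\ge C\log p$. The following hold with constants depending only on $\kappa$.*

*(i) If all degrees in $\mathcal G$ are at most $d\le p-1$ and $d\log(ep/d)\le2n$, then*
$$\mathcal R_n(\mathcal G)\asymp\frac{s(\mathcal G)+\log|\mathcal G|}{n}.$$

*(ii) For all $a$ and $k$ as in §2,*
$$\mathcal R_n(\mathcal H(a,k))\asymp\sum_j\min\Big\{1,\frac{a_j\log(ep/a_j)}{n}\Big\}.$$

For leading constants we need a sample size condition. When $k$ is bounded, it permits hubs of degree of order $n/\Lambda^2$.

**Assumption 4.2.** Every member of $\mathcal G$ has a $k$-orientation and degrees at most $d$, where $kd\Lambda^2\le n$.

**Theorem 4.3.** *For each $\epsilon\in(0,1)$ there is $C=C(\epsilon,\kappa)$ such that, under Assumption 4.2 and for $n\ge C$,*
$$(4-\epsilon)\log|\mathcal G|-Cs(\mathcal G)\ \le\ n\mathcal R_n(\mathcal G)\ \le\ (4\kappa^2+\epsilon)\log|\mathcal G|+Cs(\mathcal G).$$

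The leading constants meet as $\kappa\downarrow1$. Some dependence on $\kappa$ is unavoidable: §A.6 gives classes whose constant is at least $4(2-1/\kappa)^2$. For hub networks, however, the constant is 4 at every $\kappa$.

**Theorem 4.4.** *For each $\epsilon\in(0,1)$ there is $C=C(\epsilon,\kappa)$ such that, if $\mathcal H(a,k)$ satisfies Assumption 4.2 and $n\ge C$, then*
$$\big|\,n\mathcal R_n(\mathcal H(a,k))-4\mathcal E(a)\big|\le\epsilon\,\mathcal E(a)+C(|a|+p).$$
*The upper bound is attained by Algorithm 3.1 with the sorted penalty and $\gamma=\gamma(\epsilon)$. This estimator does not depend on $a$.*

Thus the risk is $(4+o(1))\mathcal E(a)/n$ whenever $\mathcal E(a)\gg|a|+p$. To first order, nothing is lost by not knowing the hubs or their degrees.

For prediction, the constant is the same for every class and every $\kappa$. Let $\mathcal K_n(\mathcal G)$ be the minimax value of $\mathbb E\,\mathrm{KL}(\mathcal N(0,\Omega^{-1})\,\|\,\widehat P)$, where $\widehat P$ may be any estimated distribution.

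**Theorem 4.5.** *For each $\epsilon\in(0,1)$ there is $C=C(\epsilon,\kappa)$ such that, if all degrees in $\mathcal G$ are at most $d$ and $n\ge Cd\log p$, then*
$$\big|\,n\mathcal K_n(\mathcal G)-\log|\mathcal G|\,\big|\le\epsilon\log|\mathcal G|+C(s(\mathcal G)+p).$$

The upper bound here follows from a known aggregation inequality. The new statement is that no such class admits a smaller leading constant.

## 5 Examples

Throughout this section $n\ge C\log p$.

**Hubs.** Suppose a given node is joined to an unknown fifth of the others. By Corollary 4.2(ii), it contributes risk of order $\min\{1,p/n\}$, whereas the edge count suggests $p\log(p)/n$.

**Power laws.** Let $a_j=\lfloor(p-1)j^{-\beta}\rfloor$ with $\beta>1$ fixed. Let $k\ge\sum_{j\ge1}j^{-\beta}$ and $n\le\sqrt p$. The edge count again suggests $p\log(p)/n$. The minimax rate is the polynomially smaller $(p\log(p)/n)^{1/\beta}$.

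**Sectors.** Suppose the nodes form unknown disjoint cliques of size $b$, where $2\le b\le p/2$ and $b\log(ep/b)\le2n$. Counting partitions in Corollary 4.2(i) gives the rate $p(b+\log(p/b))/n$, in place of $pb\log(p)/n$.

**Trees.** There are $(p-2)!/\prod_j(d_j-1)!$ trees with degrees $d_1,\dots,d_p$. Orient each away from a fixed leaf. Under Assumption 4.2, the lower bound of Theorem 4.3 and the upper bound of Theorem 4.4 give
$$n\mathcal R_n=(4+o(1))\sum_j(d_j-1)\log\frac p{d_j-1},$$
provided the sum is much larger than $p$. For a path in unknown order, the risk is $(4+o(1))\,p\log(p)/n$.

## 6 Discussion

Up to constants, the risk of estimating a partial correlation network equals the cost of describing its graph when hubs may be omitted at unit price. Adaptive node-specific penalties attain even the leading constant for hub networks. This supports the explanation that Erickson and Rydén gave for their experiments, although our estimator differs from theirs.

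Our upper bounds assume Gaussian data and bounded $\kappa$, and the tuning constants depend on $\kappa$. We have not determined the Frobenius constant for a general class at fixed $\kappa$, nor which classes admit a rate-optimal estimator in polynomial time.

## Supplementary material: proofs of the theoretical results

Constants $c,C$ may change from line to line. They depend only on $\kappa$ and the tolerance in use.

### A.1 Preliminaries

**Standardization.** After standardizing on $m$ rows, the remaining rows are conditionally Gaussian with the same $Q$. Outside an event of probability $2pe^{-cm}$, all sample variances are within a factor 2 of the truth. Since $\Sigma_{jj}\Omega_{jj}\in[1,\kappa]$, the new precision matrix then has spectrum in $[1/K,K]$.

**Divergence.** Let $f(\Theta)=\mathrm{Tr}(\Sigma\Theta)-\log\det\Theta$. The divergence $\mathrm{KL}(\mathcal N(0,\Omega^{-1})\|\mathcal N(0,\Theta^{-1}))$ equals $(f(\Theta)-f(\Omega))/2$. If both spectra lie in $[\alpha,\beta]$, bounding the Hessian of $f$ gives
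$$\frac{\|\Theta-\Omega\|_{\rm F}^2}{4\beta^2}\le\frac{f(\Theta)-f(\Omega)}2\le\frac{\|\Theta-\Omega\|_{\rm F}^2}{4\alpha^2}.\tag{4}$$

**Deviations.** Let $S$ be the sample covariance of $n$ observations from $\mathcal N(0,\Sigma)$. Let $U$ be symmetric with $2\|\Sigma\|\|U\|<1$. Diagonalizing $\Sigma^{1/2}U\Sigma^{1/2}$ and using $-\frac12\log(1-2t)-t\le t^2/(1-2|t|)$ gives
$$\log\mathbb E\,e^{n\langle S-\Sigma,U\rangle}\le\frac{n\|\Sigma\|^2\|U\|_{\rm F}^2}{1-2\|\Sigma\|\|U\|}.\tag{5}$$

**Lemma A.1.** *Let $\|\Sigma\|\le L$, $0<\gamma\le1/10$ and $z>0$. Fix $r$ positions on or above the diagonal. With probability at least $1-e^{-z}$, every symmetric $U$ supported on these positions and their transposes, with $\|U\|\le\gamma/L$, satisfies*
$$n\langle S-\Sigma,U\rangle\le(1+5\gamma)\big(nL^2\|U\|_{\rm F}^2+z\big)+C_\gamma r.$$

*Proof.* Assume $r\ge1$. For each integer $i\ge1$, the admissible $U$ with $nL^2\|U\|_{\rm F}^2\le i$ form the unit ball of a norm on $\mathbf R^r$. This ball has a $\gamma$-net in that norm of size at most $(3/\gamma)^r$. The supremum of a linear functional over the ball is at most $(1-\gamma)^{-1}$ times its maximum over the net.

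Since $\sum_i\gamma e^{-\gamma i}\le1$, (5) and a union bound show that, with probability at least $1-e^{-z}$, the maximum over the $i$th net is at most
$$\frac i{1-2\gamma}+\gamma i+r\log\frac3\gamma+\log\frac1\gamma+z$$
for all $i$. Take $i=\lfloor nL^2\|U\|_{\rm F}^2\rfloor+1$. ∎

### A.2 The upper bound in Theorem 4.1

The loss never exceeds $4p^2$, so a failed standardization contributes at most $1/n$ to the risk. Condition on success, and let $\Omega$ denote the standardized precision matrix.

Obtain $\Omega'$ from $\Omega$ by zeroing the off-diagonal entries in the rows and columns of $H$. Its graph lies in $F$. Its blocks are principal submatrices of $\Omega$, so its spectrum lies in $[1/K,K]$. Also $\|\Omega'-\Omega\|_{\rm F}^2\le2K^2|H|$.

Let $(\widehat F,\widehat\Theta)$ solve (1), and let $J$ be the set of nodes isolated in $F\cup\widehat F$. Both $\widehat\Theta$ and $\Omega'$ split into a block on $J^c$ and a diagonal block on $J$. Put $\widetilde\Theta=\widehat\Theta_{J^c}\oplus\Omega'_J$. This matrix has the same partial correlations as $\widehat\Theta$. The difference $\Delta=\widetilde\Theta-\Omega'$ is supported on at most $3(|F|+|\widehat F|)$ positions, which are determined by $F$ and $\widehat F$.

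Compare $\widehat\Theta$ with the feasible point $\Omega'_{J^c}\oplus\widehat\Theta_J$. The likelihood is additive over blocks, so
$$f(\widetilde\Theta)\le f(\Omega')-\langle S-\Sigma,\Delta\rangle+\frac{C_0}n\big(|F|+\ell(F)-|\widehat F|-\ell(\widehat F)\big).$$

Apply Lemma A.1 with $L=K$ and $\gamma=1/10$ to each possible value $F'$ of $\widehat F$, with $z+\ell(F')$ in place of $z$. Taking $U=-\Delta/(12K^4)$ gives, with probability at least $1-e^{-z}$,
$$-\langle S-\Sigma,\Delta\rangle\le\frac{\|\Delta\|_{\rm F}^2}{8K^2}+\frac Cn\big(|F|+|\widehat F|+\ell(\widehat F)+z\big).$$
Choose $C_0\ge C$. By (4) and $\|\Delta\|_{\rm F}^2\le2\|\widetilde\Theta-\Omega\|_{\rm F}^2+2\|\Omega'-\Omega\|_{\rm F}^2$,
$$\|\widetilde\Theta-\Omega\|_{\rm F}^2\le C\big(|H|+(|F|+\ell(F)+z)/n\big).$$

Normalizing the diagonal is Lipschitz in the Frobenius norm on matrices with spectrum in $[1/K,K]$. Integrating over $z$ therefore proves (3). Finally, take $\ell=\log|\mathcal F|$ on an optimal cover and $\ell=\infty$ elsewhere, and note that $\mathcal D_n\ge1/n$. ∎

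### A.3 An entropy lower bound

Let $G$ be a random graph that is always a subgraph of a member of $\mathcal G$. Fix an ordering of all pairs, and a number $\delta>0$ with $\log p\le\delta n$.

**The scan.** We extract edges $e_1,e_2,\dots$ from $G$ and give them weights $w_1,w_2,\dots$. The *load* of a node is the total weight of the extracted edges that meet it. A node is *full* once its load reaches $\delta n$.

The *candidates* at step $i$ are the pairs after $e_{i-1}$ that have no full endpoint. At step 1, all pairs are candidates. Let $e_i$ be the first candidate belonging to $G$, and stop if there is none. For every pair $e$, put
$$q_i(e)=\tfrac12\mathbb P(e_i=e\mid e_1,\dots,e_{i-1})+\frac1{2p^2},\qquad w_i(e)=1+\log\frac1{q_i(e)},$$
and set $w_i=w_i(e_i)$. Then $\sum_eq_i(e)\le1$ and $1\le w_i(e)\le5\log p$. Hence no load exceeds $6\delta n$.

Let $F$ be the set of extracted edges and $\mu$ its probability mass function. Let $W=\sum_iw_i$, and let $H$ be the final set of full nodes. Because the ordering is fixed, $F$ determines the whole scan. Every edge of $G\setminus F$ meets $H$. Since $q_i(e_i)$ is at least half the conditional probability of $e_i$, and the loads sum to $2W$,
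$$W\le\log\frac1{\mu(F)}+2|F|,\qquad |H|\le\frac{2W}{\delta n}.\tag{6}$$

**Lemma A.2.** *For $\epsilon\in(0,1]$ and all sufficiently small $\delta$, depending only on $\epsilon$ and $\kappa$,*
$$n\mathcal R_n(\mathcal G)\ge(4-\epsilon)\,\mathrm{Ent}(F)-C\,\mathbb E(|F|+1).$$

*Proof.* Put $\eta=\epsilon/68$, $\xi=\eta^2$ and $N=n+\lceil\eta n\rceil$. For small $\delta$ we have $\eta n\le N-n\le2\eta n$. We choose edge strengths just large enough for $N$ observations to reveal most of the entropy of $F$. The first $n$ observations cannot supply all of that information, so the error after $n$ observations must still be large.

*Step 1: the prior.* Give edge $e_i$ the magnitude $\alpha_i=(1+4\xi)\sqrt{2w_i/N}$. The squared magnitudes at any node sum to at most $48\delta$.

Kyng, Luh and Song (2020) proved that for any vectors $u_i$ there are signs with
$$\Big\|\sum_i\pm u_iu_i^\top\Big\|\le4\Big\|\sum_i(u_iu_i^\top)^2\Big\|^{1/2}.$$
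Let $u_i$ be $\sqrt{\alpha_i}$ times the indicator vector of $e_i$, so that $\sum_i(u_iu_i^\top)^2\preceq192\delta I$. Fix such signs for each value of $F$, and let $A$ be the off-diagonal part of the signed sum. Removing the diagonal at most doubles the norm, so
$$\|A\|\le\rho:=111\sqrt\delta,\qquad N\|A\|_{\rm F}^2=4(1+4\xi)^2W\le16W.$$

Take $\delta$ so small that $\rho\le\min\{\xi,1-1/\kappa\}$ and $16\rho^2\le\xi^3$. Then $\Omega=I-A$ belongs to $\mathcal M(\mathcal G,\kappa)$, and $Q=A-I$. Moreover $\Sigma=I+A+V$, where $V=A^2\Sigma$ satisfies $N\|V\|_{\rm F}^2\le64\rho^2W$.

*Step 2: describing $F$ from $N$ observations.* Let $X^m$ denote the first $m$ observations, and let $S$ be the sample covariance of $X^N$. For small $\delta$, (5) gives, for each pair $e$,
$$\mathbb P\big(\sqrt N|S_e-\Sigma_e|\ge t\mid F\big)\le2\exp\Big(-\frac{t^2}{2(1+\xi)^2}\Big),\qquad0\le t\le4\sqrt{\log p}.\tag{7}$$

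Say that a candidate $e$ *passes* at step $i$ if $\sqrt N|S_e|\ge(1+2\xi)\sqrt{2w_i(e)}$. This is determined by $X^N$ and $e_1,\dots,e_{i-1}$. Assign probabilities to the next outcome of the scan by averaging three subprobability distributions:

- the point mass on stopping;
- the distribution $q_i$;
- mass $2^{-r}$ on the $r$th passing candidate.

By Gibbs' inequality, $\mathrm{Ent}(F\mid X^N)$ is at most the expected total logarithmic loss of this rule. Stopping costs $\log3$. An extraction step costs at most
$$\log6+\#\{\text{passing candidates before }e_i\}+w_i\mathbf 1\{e_i\text{ does not pass}\}.$$

Condition on $F$. Call a candidate $e$ at step $i$, up to and including $e_i$, *biased* if $\sqrt N|V_e|>\xi\sqrt{2w_i(e)}$. Each pair is considered in at most one step, and a biased candidate contributes at most $w_i(e)$ to the cost. Hence the biased candidates together contribute at most
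$$N\|V\|_{\rm F}^2/(4\xi^2)\le\xi W.$$

A candidate before $e_i$ has $A_e=0$. If it is not biased, then by (7) it passes with probability at most $2e^{-w_i(e)}\le q_i(e)$. These probabilities sum to at most 1 in each step.

If $e_i$ is not biased, it fails to pass with probability at most $2e^{-\xi^2w_i/2}$. Its expected contribution is then at most $C$. Summing over steps and using (6), the mutual information satisfies
$$I(F;X^N)\ge(1-\xi)\,\mathrm{Ent}(F)-C\,\mathbb E(|F|+1).\tag{8}$$

*Step 3: information is limited by risk.* By the chain rule,
$$I(F;X^N)=\sum_{m=0}^{N-1}I(F;X^{m+1}\mid X^m).$$
Each term is at most the expected divergence from the law of one observation to any predictive distribution based on $X^m$. Use the Gaussian with precision $I-\mathbb E[A\mid X^m]$. By (4), the term is at most
$$\frac{\mathbb E\|A-\mathbb E[A\mid X^m]\|_{\rm F}^2}{4(1-\rho)^2}.$$
For $m<n$, the numerator is at most $\mathbb E\|A\|_{\rm F}^2$. For $m\ge n$, it is at most the Bayes risk with $n$ observations, and hence at most $\mathcal R_n$. Therefore
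$$4(1-\rho)^2I(F;X^N)\le\frac{4n}N(1+4\xi)^2\,\mathbb EW+(N-n)\mathcal R_n.\tag{9}$$

Combining (6), (8) and (9) gives
$$(N-n)\mathcal R_n\ge4\Big(\frac{N-n}N-15\xi\Big)\mathrm{Ent}(F)-C\,\mathbb E(|F|+1).$$
After multiplication by $n/(N-n)$, the coefficient of $\mathrm{Ent}(F)$ is at least $4(1-17\eta)=4-\epsilon$. ∎

### A.4 From risk to a cover

**Lemma A.3.** *If $\log p\le n$ and $F$ is a subgraph of a member of $\mathcal G$ with degrees at most $n$, then $n\mathcal R_n(\mathcal G)\ge c|F|$.*

*Proof.* Let $A$ be symmetric with independent uniform entries $\pm c_1/\sqrt n$ on $F$, and zero elsewhere. A random sign matrix on a graph of maximum degree $d$ has expected norm at most $C(\sqrt d+\sqrt{\log p})$ (Bandeira and van Handel, 2016). For small $c_1$, at least three quarters of the sign patterns therefore satisfy $\|A\|\le\min\{1/2,1-1/\kappa\}$. Call these patterns good, and put $\Omega=I-A$ for them.

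Fix $e\in F$. At least half of all patterns are good and remain good when the sign of $e$ is flipped. By (4) and Pinsker's inequality, the two corresponding laws of the sample are within total variation $1/2$ if $c_1$ is small. The two mean squared errors at $e$ then sum to at least $c_1^2/n$. Sum over $e$ and average over patterns. ∎

**Proof of the lower bound in Theorem 4.1.** Put $M=n\mathcal R_n(\mathcal G)$. Use Lemma A.2 with $\epsilon=1$ and a fixed $\delta\le1/6$. Since weights are at least 1, every scanned graph $F$ has degrees at most $n$. Lemma A.3 gives $|F|\le CM$, and applied to a single edge it gives $M\ge c$. Hence, whatever the law of $G$,
$$\mathrm{Ent}(F)\le CM.\tag{10}$$

Let $G$ be uniform on a non-empty subset $\mathcal G'$ of $\mathcal G$. By Markov's inequality, $\log(1/\mu(F))\le2CM$ with probability at least $1/2$. At most $e^{2CM}$ values of $F$ have this property, and by (6) each has $|H|\le C'M/n$. These values form a $(C'M/n,CM)$-cover of at least half of $\mathcal G'$.

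Start with $\mathcal G'=\mathcal G$, and repeat on the graphs still uncovered. Let $v$ be the number of pairs that occur in some member of $\mathcal G$. Since $|\mathcal G|\le2^v$, at most $v+1$ rounds are needed.

To bound $v$, let $G$ consist of one of those $v$ pairs, chosen uniformly. Then $F=G$, and (10) gives $\log v\le CM$. The union $\mathcal F$ of the rounds thus covers $\mathcal G$ and has $\log|\mathcal F|\le C''M$. It follows that $\mathcal D_n\le CM/n=C\mathcal R_n$. ∎

**Lemma A.4.** *We have $\log|\mathcal H(a,k)|\ge\mathcal E(a)-4|a|$ and $s(\mathcal H(a,k))\ge|a|/8$.*

*Proof.* Put $s=|a|$. Give node $j$ a total of $a_j$ outgoing slots and $k$ incoming slots. There are at least $(kp/e)^s$ injections of outgoing slots into incoming slots. Each multiset of arcs arises from at most $k^s\prod_ja_j!$ of them.

Deleting loops and keeping one arc per pair gives a member of $\mathcal H(a,k)$. Each member arises from at most $2^{4s}$ multisets, because the $s$ arcs lie among at most $3s$ possible arcs and loops. This proves the first claim.

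For the second, take a maximal loop-free set of arcs obeying the degree limits. Suppose it has fewer than $s/4$ arcs. Then fewer than $p/4$ nodes have in-degree $k$, and some $j$ has out-degree below $a_j/4<p/4$. An arc from $j$ can then be added, a contradiction. So there are at least $s/4$ arcs, and hence at least $s/8$ edges. ∎

**Proof of Corollary 4.2.** (i) The class covers itself, which gives the upper bound. Conversely, given an $(h,s)$-cover $\mathcal F$, every member of $\mathcal G$ is the union of a subset of some $F\in\mathcal F$ and $h$ stars with at most $d$ edges each. Hence
$$s(\mathcal G)\le s+hd,\qquad\log|\mathcal G|\le\log|\mathcal F|+s+h\big(\log p+d\log(ep/d)\big).$$
For an optimal cover, both right-hand sides are $O(n\mathcal D_n)$.

(ii) Write $\psi(t)=t\log(ep/t)$. For the upper bound, let $H=\{j:\psi(a_j)>n\}$, and let $\mathcal F$ list all choices of $a_j$ neighbors for every $j\notin H$.

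For the lower bound, let $b$ be the largest integer at most $p-1$ with $\psi(b)\le n$. Replace $a_j$ by $a_j'=\min\{a_j,b\}$ and $k$ by $\min\{k,b\}$. Part (i) applies to this subclass, and Lemma A.4 bounds its risk below by $c\sum_j\psi(a_j')/n$. If $a_j>b$, then $\psi(a_j')\ge\psi(b+1)/2>n/2$, which completes the proof. ∎

### A.5 Analysis of the garrote

Suppose Assumption 4.2 holds and $n$ is large. Let $G\in\mathcal G$ contain the true graph. Write $d_j$ for its degrees and $x^G$ for a $k$-orientation of it.

After successful standardization, the lasso coefficients for node $j$ have squared Euclidean error at most $Cd_j\Lambda/n$. This holds for all $j$ with probability at least $1-(np)^{-3}$, by two standard results (Wainwright, 2019, Theorems 7.13 and 7.16):

- A well-conditioned Gaussian design with $m\ge Cd\log p$ rows satisfies the restricted eigenvalue condition with probability at least $1-2e^{-cm}$.
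- Under that condition, the lasso error is at most $C\sqrt{d_j}\,\lambda$ whenever the penalty level $\lambda$ is at least twice the largest absolute sample covariance between the noise and a covariate.

The latter covariances are $O(\sqrt{\Lambda/m})$ by (5).

The matrix $Y$ is unchanged if the variables are rescaled and $B$ is rescaled with them. We may therefore assume that $\Omega=R$ and $B=R+\Delta$, where $\Delta$ has zero diagonal and its columns satisfy $\|\Delta_j\|_2^2\le Cd_j\Lambda/n$. Put $Z=RSR-R$. This is the error of a sample covariance of $n'$ observations from $\mathcal N(0,R)$.

**Lemma A.5.** *There are an event $\mathcal A$ of probability at least $1-(np)^{-2}$ and a variable $\Xi\ge0$ with $\mathbb E[\Xi\mathbf 1_{\mathcal A}]\le C|G|/n$ such that the following holds. On $\mathcal A$, we have $\max_{j,l}|Z_{jl}|\le C\sqrt{\Lambda/n}$, and for all $x\in\mathcal X$,*
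$$\sum_e\pi_e(x)(Y_e-R_e)^2\le\sum_e\pi_e(x)\Big((1+\gamma)Z_e^2+\frac{C_1}n\Big)+\Xi.$$

*Proof.* Let $\Gamma=B^\top\Sigma B=B+B^\top-R+\Delta^\top\Sigma\Delta$. Then
$$\widehat\Gamma-\Gamma-Z=\Delta^\top(S-\Sigma)B+R(S-\Sigma)\Delta.$$
The matrix $S$ is independent of $\Delta$. By (5) and a union bound, with the stated probability the lasso bounds hold, all entries of $Z$ are $O(\sqrt{\Lambda/n})$, and all entries of the last display are $O(\sqrt d\,\Lambda/n)=O(n^{-1/2})$. Call this event $\mathcal A$.

Put $\eta_j=\widehat\Gamma_{jj}-1$. On $\mathcal A$,
$$\eta_j^2\le C\Big(Z_{jj}^2+\frac1n+\frac{d_j^2\Lambda^2}{n^2}\Big)\le C\Big(Z_{jj}^2+\frac{1+d_j}n\Big)\le\frac C\Lambda.$$
With $t_{jl}=(\widehat\Gamma_{jj}\widehat\Gamma_{ll})^{1/2}$, the definition of $Y$ gives
$$t_{jl}(Y_{jl}-R_{jl})=-(\widehat\Gamma-\Gamma)_{jl}-(\Delta^\top\Sigma\Delta)_{jl}+B_{lj}\eta_l+B_{jl}\eta_j-R_{jl}(t_{jl}-1).$$
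For large $n$, all $t_{jl}$ are close to 1. Hence
$$(Y_{jl}-R_{jl})^2\le(1+\gamma)Z_{jl}^2+\frac{C_1}n+\frac{Cd_jd_l\Lambda^2}{n^2}+C(R_{jl}^2+\Delta_{jl}^2+\Delta_{lj}^2)(\eta_j^2+\eta_l^2).$$

For the third term, the in-degree constraint gives $\sum_{j\ne l}x_{jl}d_jd_l\le2kd|G|$. Its weighted sum is therefore at most $C|G|/n$.

The fourth term, summed over all pairs, is at most
$$C\sum_{j:\,d_j\ge1}\eta_j^2+C\|\Delta\|_{\rm F}^2/\Lambda.$$
Since $\mathbb EZ_{jj}^2=2/n'$ and $\|\Delta\|_{\rm F}^2\le C|G|\Lambda/n$, its expectation on $\mathcal A$ is at most $C|G|/n$. ∎

**Lemma A.6.** *Let $\Phi(x)=\sum_{e\notin G}\pi_e(x)\big((1+\gamma)Z_e^2+C_1/n\big)$. Then*
$$\mathbb E\|\widehat Q-Q\|_{\rm F}^2\le2(1+\gamma)\,\mathbb E\Big[\mathbf 1_{\mathcal A}\big\{\mathrm{pen}(x^G)+\Phi(\hat x)-\mathrm{pen}(\hat x)\big\}\Big]+\frac{C(|G|+1)}n.$$

*Proof.* Write $\hat\pi=\pi(\hat x)$. Optimality along the segment from $\hat x$ to $x^G$ gives
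$$\sum_e(1-\hat\pi_e)(\mathbf 1_{e\in G}-\hat\pi_e)Y_e^2\le\mathrm{pen}(x^G)-\mathrm{pen}(\hat x).$$
Equivalently,
$$\sum_e(\hat\pi_e-\mathbf 1_{e\in G})^2Y_e^2\le\mathrm{pen}(x^G)+\sum_{e\notin G}\hat\pi_eY_e^2-\mathrm{pen}(\hat x).\tag{11}$$
Off $G$ we have $R_e=0$. Lemma A.5, applied to the restriction of $\hat x$ to those pairs, bounds the sum on the right by $\Phi(\hat x)+\Xi$ on $\mathcal A$.

Next, $\frac12\|\widehat Q-Q\|_{\rm F}^2$ is at most $1+\gamma$ times the left side of (11), plus $(1+1/\gamma)\sum_{e\in G}(Y_e-R_e)^2$. By Lemma A.5 with $x=x^G$, this last sum has expectation at most $C|G|/n$ on $\mathcal A$. The complement of $\mathcal A$ contributes at most $4/n^2$. ∎

### A.6 The leading constants

**Proof of Theorem 4.3.** For the lower bound, scan a uniform member of $\mathcal G$. For large $n$ we have $5d\log p<\delta n$, so no node becomes full and $F=G$. Lemma A.2 applies with $\mathrm{Ent}(F)=\log|\mathcal G|$.

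For the upper bound, use the class penalty. Since $\Phi$ is linear,
$$\Phi(\hat x)\le\frac{1+\gamma}2\max_{G'\in\mathcal G}\|Z_{G'}\|_{\rm F}^2+\frac{C_1s(\mathcal G)}n.$$

Split $Z_{G'}$ along a $k$-orientation into a matrix and its transpose. That matrix has at most $k$ non-zero entries per column and $d$ per row. On $\mathcal A$, Schur's test therefore gives
$$\|Z_{G'}\|\le C\sqrt{kd\Lambda/n}\le C/\sqrt\Lambda\le\gamma.$$

Apply Lemma A.1 with $L=\kappa$, take a union bound over $G'$, and set $U=Z_{G'}/(2\kappa^2)$. On $\mathcal A$, outside an event of probability $e^{-z}$,
$$n'\max_{G'}\|Z_{G'}\|_{\rm F}^2\le4\kappa^2\,\frac{1+5\gamma}{1-5\gamma}\,(\log|\mathcal G|+z)+Cs(\mathcal G).$$
Integrate over $z$, apply Lemma A.6, and take $\gamma$ small. ∎

*The dependence on $\kappa$.* Replace each node by two adjacent nodes, and each edge by the four edges between the corresponding pairs. Let $u,v=(1,\pm1)/\sqrt2$. With $A$ from Lemma A.2, put
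$$R=(2-1/\kappa)(I-A)\otimes uu^\top+\kappa^{-1}I\otimes vv^\top.$$
This matrix has unit diagonal, and it is admissible for small $\delta$ because $2-1/\kappa<\kappa$. The data are equivalent to a sample with precision $I-A$, and the Bayes risk is multiplied by $(2-1/\kappa)^2$. The proof of Lemma A.2 bounds that Bayes risk. So the doubled class has leading constant at least $4(2-1/\kappa)^2$ whenever $\log|\mathcal G|\gg s(\mathcal G)+p$.

**Proof of Theorem 4.4.** The lower bound follows from Theorem 4.3 and Lemma A.4.

For the upper bound, fix $j$, and let $J$ be the set of other nodes not adjacent to $j$ in $G$. Let $y_l$ be column $l$ of $XR$, restricted to the last $n'$ rows. Since $R_{jl}=0$ for $l\in J$, the columns $(y_l)_{l\in J}$ are independent of $y_j$. Hence the variables $g_l=\langle y_l,y_j\rangle/\|y_j\|_2$, $l\in J$, are jointly $\mathcal N(0,R_{JJ})$. On $\mathcal A$,
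$$Z_{jl}^2=(1+Z_{jj})g_l^2/n'\le(1+\gamma)g_l^2/n'.$$

Let $c_\gamma=\mathbb E\exp\{g_l^2/(2+2\gamma)\}<\infty$, and put $t_i^2=2(1+\gamma)\log(2c_\gamma p/i)$. By Markov's inequality,
$$\sum_{l\in J}\exp\{g_l^2/(2+2\gamma)\}\le2c_\gamma p$$
with probability at least $1/2$. In that case the decreasing order statistics satisfy $|g|_{(i)}\le t_i$ for all $i$. Thus
$$\phi_j=\Big(\sum_i(|g|_{(i)}-t_i)_+^2\Big)^{1/2}$$
has median zero. It is a 1-Lipschitz function of $g$, so Gaussian concentration gives $\mathbb E\phi_j^2\le2\kappa$.

By the rearrangement inequality, for all $x\in\mathcal X$,
$$\sum_{l\in J}x_{jl}g_l^2\le(1+\gamma)\sum_ix_{j(i)}t_i^2+(1+1/\gamma)\phi_j^2.$$
Sum over $j$ and take $C_2$ in (2) large. On $\mathcal A$ we obtain
$$\Phi(x)\le\mathrm{pen}(x)+\frac Cn\sum_j\phi_j^2.$$

Finally, the orientation of $G$ in the definition of $\mathcal H(a,k)$ satisfies
$$n'\,\mathrm{pen}(x^G)\le2(1+\gamma)^4\mathcal E(a)+C|a|.$$
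Lemma A.6 now bounds the risk by $4(1+\gamma)^5\mathcal E(a)/n'+C(|a|+p)/n$. Take $\gamma$ small. ∎

**Proof of Theorem 4.5.** In Step 3 of Lemma A.2, each term with $m\ge n$ is also at most $\mathcal K_n$. So (9), and hence the lemma, holds with $4\mathcal K_n$ in place of $\mathcal R_n$. Scanning a uniform member of $\mathcal G$ gives $F=G$ and proves the lower bound.

For the upper bound, standardize on $m=\lceil\gamma n\rceil$ rows. On the next $m$ rows, solve (1) with $F=G$ held fixed, once for each $G\in\mathcal G$. Suppose $G$ contains the true graph. The argument of §A.2 applies with $\Omega'=\Omega$, $\widetilde\Theta=\widehat\Theta$ and $|G|+p$ free positions. Together with (4), it bounds the expected divergence of this fit by $C(|G|+p)/n$.

A failed standardization adds at most $1/n$. Indeed, in standardized coordinates the divergence is at most $K\,\mathrm{Tr}(\Sigma+\Omega)/2$, whose second moment is $O(p^2)$, so the Cauchy–Schwarz inequality applies.

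Given $M$ densities and $n'$ fresh observations, the progressive mixture has expected divergence at most that of the best density plus $\log(M)/(n'+1)$ (Yang, 2000; Catoni, 2004). Apply it to the $|\mathcal G|$ fits with the remaining $n'=n-2m$ rows, and take $\gamma$ small. ∎
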